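\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill$\Box$}

\title{Order Independence and Rationalizability\\ when Best Responses May Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Never best responses can be eliminated from a strategic game by means of three reduction relations. Apt proved that all their maximal transfinite iterations have the same outcome if the sets of beliefs shrink with the game and best responses always exist.

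We keep the first assumption and replace the second by a weaker one, the absence of \emph{traps}. It is necessary and sufficient for order independence to hold in the game and to persist when one adds strictly dominated strategies that the opponents cannot tell from existing ones. The condition holds, for example, in all measurable games with at most three payoff values per player, the beliefs being arbitrary probability measures. With four values order independence can fail.

The condition is not necessary for a single game, and no equally simple condition is both necessary and sufficient. Namely, for countable two-player games with pure beliefs it defines a set in the $\sigma$-algebra generated by the analytic sets, while order independence of a single game is $\mathbf{\Pi}^1_2$-complete.
\end{abstract}

\section{Introduction}

The rationalizable strategies of \cite{Ber84} and \cite{Pea84} are those that remain when never best responses are repeatedly discarded. To discard a strategy one has to produce a better response to each belief. In \cite{Apt05} this better response is sought in the initial game, in the current game or in the reduced game. This gives three reduction relations, $\leadsto$, $\to$ and $\Rightarrow$.

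Two order independence theorems are proved there. If the sets of beliefs shrink with the game (property \textbf{A}), then $\leadsto$ has a unique outcome. If moreover best responses always exist (property \textbf{B}), then this is also the only outcome of $\to$ and of $\Rightarrow$. In \cite{Apt07} best responses are required only in the initial game. Even this fails in many natural games, for instance in contests, or in the game won by naming the larger number when the beliefs are probabilistic.

Later work approached the problem mainly through conditions on the elimination process. Hereditarity in \cite{Apt11} and Monotonicity$^*$ in \cite{LQQ20} are sufficient conditions which ask that a removable strategy stay removable as the process goes on. For strict dominance, where the problem goes back to \cite{DS02} and \cite{CLL07}, it is shown in \cite{Cre26} that the counterparts of $\to$ and $\leadsto$ have the same outcomes iff every outcome of the former is `completely bounded'. This criterion is exact, but it refers to all outcomes of the relation whose order independence is in question. Order independence for rationalizability is also studied in \cite{Man24}, and \cite{Man26} gives sufficient conditions for the agreement of the two kinds of procedures. We know these last two papers only from the account in \cite{Cre26}.

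In this paper we determine how far property \textbf{B} can be weakened. Our condition, property \textbf{D}, refers only to the payoffs and to the monotonic operator behind $\leadsto$. Exempt some strategies from elimination and iterate $\leadsto$ on the others. Property \textbf{D} asks that at least one player with an exempted strategy can then answer each remaining belief almost optimally, using best responses to remaining beliefs.

Assuming \textbf{A}, we show that \textbf{D} implies that the three relations have one common outcome. This conclusion extends to all \emph{paddings} of the game, which result from adding strictly dominated strategies that look to the opponents like existing ones. Conversely, if \textbf{D} fails, then in one explicit padding both $\to$ and $\Rightarrow$ have infinitely many outcomes. Both directions follow from a description of the outcomes in the paddings that needs only property \textbf{A}.

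Property \textbf{D} can hold when removable strategies do not stay removable (Example~\ref{exa:her}). It also holds in the following classes of games, in each of which best responses may fail to exist:
\begin{itemize}
\item measurable games with at most three payoff values per player, with all probability measures as beliefs (here three cannot be replaced by four),
\item games with finitely many payoff values, with the countably supported measures as beliefs,
\item semi-algebraic games with finitely many payoff values, with all Borel probability measures as beliefs.
\end{itemize}

One may ask for a similar criterion that is exact for each game separately. We show that none exists, already for countable two-player games with pure beliefs. There \textbf{D} can be tested by exempting at most one strategy per player, while order independence is $\mathbf{\Pi}^1_2$-complete.

In summary, under \textbf{A}, property \textbf{D} is the weakest sufficient condition for order independence of $\to$, or of $\Rightarrow$, that is inherited by paddings.

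\section{Preliminaries}

We use the framework of \cite{Apt05}. Let $H=(T_1,\dots,T_n,p_1,\dots,p_n)$ be a game with non-empty strategy sets $T_i$ and real payoff functions $p_i$. A \term{restriction} of $H$ is a tuple $G=(G_1,\dots,G_n)$ of possibly empty sets $G_i\subseteq T_i$. Inclusion and the set operations on restrictions are componentwise. We write $\emptyset$ for the restriction all of whose components are empty, and $G_{-i}$ for $\prod_{j\ne i}G_j$.

A \term{belief structure} gives each player $i$ a set of beliefs $\B_i$, an expected payoff function $p_i:T_i\times\B_i\to\mathbb{R}$, and a set $\B_i(G)\subseteq\B_i$ for each restriction $G$, with $\B_i(H)=\B_i$. In the \term{pure} belief structure $\B_i(G)=G_{-i}$. A game always comes with a belief structure, and only its expected payoffs enter the definitions below.

A strategy $s\in G_i$ is a \term{best response in $G$} to $\mu\in\B_i$ if $p_i(s,\mu)\ge p_i(t,\mu)$ for all $t\in G_i$. The two properties used in \cite{Apt05} are:
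\begin{description}
\item[A] If $G\subseteq G'$, then $\B_i(G)\subseteq\B_i(G')$ for all $i$.
\item[B] Whenever $G_i\neq\emptyset$, each $\mu\in\B_i(G)$ has a best response in $G$.
\end{description}

Let $G'\subsetneq G$. Suppose that for all $i$, $s\in G_i\setminus G'_i$ and $\mu\in\B_i(G)$ some $t$ satisfies $p_i(t,\mu)>p_i(s,\mu)$. We write
\begin{itemize}
\item $G\leadsto G'$ if $t$ can always be taken in $T_i$,
\item $G\to G'$ if $t$ can always be taken in $G_i$,
\item $G\Rightarrow G'$ if $t$ can always be taken in $G'_i$.
\end{itemize}
Each of these relations includes the next one.

Let $\mapsto$ be one of them. A \term{sequence} of $\mapsto$ reductions is a family $(G^\alpha)_{\alpha\le\gamma}$, indexed by ordinals, with $G^\alpha\mapsto G^{\alpha+1}$ for $\alpha<\gamma$ and $G^\beta=\bigcap_{\alpha<\beta}G^\alpha$ for limit $\beta\le\gamma$. We then write $G^0\mapsto^*G^\gamma$. If $G^0=H$ and $G^\gamma$ admits no $\mapsto$ reduction, the sequence is \term{maximal} and $G^\gamma$ is an \term{outcome} of $\mapsto$. Every sequence starting in $H$ extends to a maximal one. The relation is \term{order independent} if it has only one outcome.

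\begin{note}\label{note:irr}
The following are equivalent: $G$ admits no $\to$ reduction; $G$ admits no $\Rightarrow$ reduction; for all $i$, each $s\in G_i$ is a best response in $G$ to a belief in $\B_i(G)$. Hence each outcome of $\Rightarrow$ is an outcome of $\to$.
\end{note}
\begin{proof}
The last statement excludes all $\to$ reductions, and so all $\Rightarrow$ reductions. If it fails for $s$, then the removal of $s$ alone is a $\Rightarrow$ reduction.
\end{proof}

\section{Gaps and traps}

From now on we assume property \textbf{A}. For a restriction $G$ define the restriction $\Gamma(G)$ by
\[
\Gamma(G)_i:=\{s\in T_i\mid s\text{ is a best response in $H$ to some }\mu\in\B_i(G)\}.
\]
The operator $\Gamma$ is monotonic. For a restriction $Z$ let $R[Z]$ be the union of all restrictions $X$ with $X\subseteq Z\cup\Gamma(X)$. Then $R[Z]$ is monotonic in $Z$, and by the fixpoint theorem of \cite{Tar55}
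\begin{equation}\label{eq:fix}
R[Z]=Z\cup\Gamma(R[Z]).
\end{equation}
Put $R:=R[\emptyset]$. Theorem 4.2 of \cite{Apt05} states that under \textbf{A} the unique outcome of $\leadsto$ is $R$. More generally, $R[Z]$ is what remains when the strategies in $Z$ are exempted from elimination.

\begin{lemma}[Reachability]\label{lem:reach}
Assume property \textbf{A}.
\begin{enumerate}
\item If $H\leadsto^*G$, then $R[G]=G$. Consequently $\Gamma(G)\subseteq G$, and $R[Y]\subseteq G$ for all $Y\subseteq G$.
\item $H\leadsto^*R[Z]$ for every restriction $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(G^\alpha)_{\alpha\le\gamma}$ lead from $H$ to $G$. We show $R[G]\subseteq G^\alpha$ by induction. Only the successor step needs an argument. By (\ref{eq:fix}) a strategy of $R[G]$ lies in $G$ or in $\Gamma(R[G])\subseteq\Gamma(G^\alpha)$, and in neither case is it removed from $G^\alpha$. So $R[G]\subseteq G$. The rest follows from (\ref{eq:fix}) and monotonicity.

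(ii) Start in $H$, put $G^{\alpha+1}:=G^\alpha\cap(Z\cup\Gamma(G^\alpha))$, take intersections at limits, and stop when nothing is removed. This is a sequence of $\leadsto$ reductions, and by induction all its elements include $R[Z]$. Its last element $G$ satisfies $G\subseteq Z\cup\Gamma(G)$, so $G=R[Z]$.
\end{proof}

We can now introduce our condition. Suprema are taken in the extended reals, with $\sup\emptyset=-\infty$.

\begin{definition}
Player $i$ has a \term{gap} in $G$ if for some $\mu\in\B_i(G)$, called a \term{witness},
\[
\sup_{s\in\Gamma(G)_i}p_i(s,\mu)<\sup_{s\in T_i}p_i(s,\mu).
\]
A restriction $Z\neq\emptyset$ is a \term{trap} if every player $i$ with $Z_i\ne\emptyset$ has a gap in $R[Z]$. \HB
\end{definition}

\begin{description}
\item[D] The game $H$ has no trap.
\end{description}

A belief that has a best response in $H$ is not a witness, so \textbf{B} implies \textbf{D}. The absence of gaps is a relative of the boundedness conditions of \cite{Jac92}, \cite{DS02} and \cite{Cre26}, which ask for dominators that are themselves undominated. Note, however, that \textbf{D} tolerates gaps. For each $Z$ it needs only one suitable player to have none.

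\begin{example}
Consider the Bertrand game of \cite[Example 5.2]{Apt05}, with pure beliefs. Prices range over $(0,100]$, the lower price $s$ earns $s(100-s)$, and in a tie this amount is split. The only best response to a price above $50$ is $50$, and the other prices have none. For $Z:=(\{50\},\{50\})$ we get $R[Z]=Z$ and $\Gamma(Z)=\emptyset$. So $Z$ is a trap. \HB
\end{example}

\begin{example}
Consider a two-player contest with pure beliefs. Efforts range over $[0,\infty)$. Effort $x$ earns $p(x,y)=x/(x+y)-x$ against effort $y$, with $p(0,0)=1/2$. The belief $0$ has no best response, so \textbf{B} fails.

Let $I:=(0,1/4]$. The best response to $y\in I$ is $\sqrt y-y$, and this function maps $I$ onto $I$. So $(I,I)\subseteq R=\Gamma(R)\subseteq\Gamma(R[Z])$ for every $Z$. Further, for all $y$ we have $p(x,y)\le p(1/4,y)$ when $x\ge1/4$, and $p(0,y)\le p(x,y)+x$ when $x>0$. Hence $p(\cdot,y)$ has the same supremum over $I$ as over $[0,\infty)$. So \textbf{D} holds. \HB
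\end{example}

\section{Order independence}

We first make precise which strategies may be added to a game.

\begin{definition}
A \term{padding} of $H$ is a game $H'$ with strategy sets $T'_i\supseteq T_i$, together with maps $\pi_i:T'_i\to T_i$ that are the identity on $T_i$, such that
\begin{itemize}
\item the sets of beliefs $\B_i$ are those of $H$, and the expected payoff functions extend those of $H$,
\item the beliefs of player $i$ in a restriction $X$ of $H'$ form the set $\B_i(\pi X)$, where $\pi X:=(\pi_1(X_1),\dots,\pi_n(X_n))$,
\item for each $s\in T'_i\setminus T_i$ some $t\in T_i$ satisfies $p_i(t,\mu)>p_i(s,\mu)$ for all $\mu\in\B_i$.
\end{itemize}
In the \term{canonical padding} $\widehat H$ the new strategies of player $i$ are the triples $(a,t,k)\in T_i\times T_i\times\N$, with
\[
\pi_i(a,t,k):=a,\qquad p_i((a,t,k),\mu):=p_i(t,\mu)-2^{-k}.
\]
\HB
\end{definition}

So each new strategy $s$ is strictly dominated, and the opponents see it as $\pi_i(s)$. The game $H$ is a padding of itself, a padding of a padding is a padding, and paddings inherit property \textbf{A}.

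Suppose that the beliefs in $H$ are the joint strategies of the opponents, or the countably supported distributions over them. Then $\widehat H$ can be read as an ordinary game, with payoffs $p_i(s_i,\pi(s_{-i}))$ and beliefs of the same kind. Indeed, such a belief matters only through its image under $\pi$, and the images of the beliefs in $X$ are exactly the beliefs in $\pi X$.

The following result describes the outcomes without any assumption about best responses.

\begin{theorem}[Outcomes]\label{thm:out}
Assume property \textbf{A}.
\begin{enumerate}
\item Let $Y$ be an outcome of $\to$ or $\Rightarrow$ in a padding of $H$. Then $Y=R$, or $\pi Y=R[Z]$ for some trap $Z$ of $H$.
\item In $\widehat H$ the restriction $R$ is an outcome of $\Rightarrow$, and for each trap $Z$ of $H$ there are infinitely many outcomes $Y$ of $\Rightarrow$ with $\pi Y=R[Z]$. The same holds for $\to$.
\end{enumerate}
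\end{theorem}

\begin{proof}
In a padding $H'$ each new strategy is strictly dominated by an old one. So each belief has the same best responses, and the same supremum of payoffs, in $H'$ as in $H$. In particular the operator $\Gamma'$ of $H'$ is given by
\begin{equation}\label{eq:gamma}
\Gamma'(X)=\Gamma(\pi X).
\end{equation}
By Note~\ref{note:irr} it suffices to prove (i) for $\to$ and (ii) for $\Rightarrow$.

\medskip\noindent
(i) Put $G:=\pi Y$. Since $H'\leadsto^*Y$, the Reachability Lemma~\ref{lem:reach}(i) for $H'$ and (\ref{eq:gamma}) give $\Gamma(G)\subseteq Y$. Put
\[
Z':=Y\setminus\Gamma(G),\qquad Z:=\pi Z'.
\]
Then $Y=Z'\cup\Gamma(G)$. Applying $\pi$ we get $G=Z\cup\Gamma(G)$, so $G\subseteq R[Z]$.

For the converse inclusion let $X:=Z'\cup\Gamma(R[Z])$. By (\ref{eq:fix}) we have $\pi X=R[Z]$, so $X\subseteq Y\cup\Gamma'(X)$ by (\ref{eq:gamma}). The same lemma for $H'$ yields $X\subseteq Y$, and hence $R[Z]\subseteq G$. So $G=R[Z]$.

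If $Z=\emptyset$, then $Z'=\emptyset$ and $Y=\Gamma(R)=R$. Otherwise consider any $i$ with $Z_i\ne\emptyset$ and take $s\in Z'_i$. By Note~\ref{note:irr}, $s$ is a best response in $Y$ to some $\mu\in\B_i(G)$. It is not a best response to $\mu$ in $H'$, because $s\notin\Gamma(G)_i$. Therefore
\[
\sup_{t\in\Gamma(G)_i}p_i(t,\mu)\le p_i(s,\mu)<\sup_{t\in T_i}p_i(t,\mu).
\]
So $i$ has a gap in $R[Z]$, and $Z$ is a trap.

\medskip\noindent
(ii) We begin by showing that in $\widehat H$ the relation $\Rightarrow$ can imitate $\leadsto$.

\begin{claim}\label{cl:sim}
Let $G$ be a restriction of $H$ and $X:=\pi^{-1}G$. If $Y\subseteq X$ and $X\setminus Y$ is disjoint from $\Gamma(G)$, then $X\Rightarrow^*Y$ in $\widehat H$.
\end{claim}
\noindent\emph{Proof.}
For $k\in\N$ let $X^k$ consist of $Y$ and of the triples $(a,t,m)$ in $X$ with $m\ge k$. Then $X\supseteq X^0\supseteq X^1\supseteq\cdots$, with intersection $Y$.

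A strategy $s$ of player $i$ in $X\setminus X^0$ belongs to $G_i\setminus\Gamma(G)_i$. So for each $\mu\in\B_i(G)$ some $t\in T_i$ is a better response than $s$. For large $m$ so is $(s,t,m)$, which lies in $X^0_i$. Next, a strategy in $X^k\setminus X^{k+1}$ has the form $(a,t,k)$. It is strictly dominated by $(a,t,k+1)$, which lies in $X^{k+1}$. Omitting repetitions, we obtain a sequence of $\Rightarrow$ reductions from $X$ to $Y$. \HB

\medskip
Let $Z$ be a trap or $\emptyset$, and put $G:=R[Z]$. By the Reachability Lemma~\ref{lem:reach}(ii) a sequence $(G^\alpha)_{\alpha\le\gamma}$ of $\leadsto$ reductions leads from $H$ to $G$. Claim~\ref{cl:sim} gives $\pi^{-1}G^\alpha\Rightarrow^*\pi^{-1}G^{\alpha+1}$ for all $\alpha<\gamma$. Since $\pi^{-1}$ commutes with intersections, these sequences can be concatenated. Hence $\widehat H\Rightarrow^*\pi^{-1}G$.

For each $i$ with $Z_i\ne\emptyset$ choose a witness $\mu_i\in\B_i(G)$ and a strategy $t_i\in T_i$ such that for all sufficiently large $k$
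\begin{equation}\label{eq:wit}
p_i(t_i,\mu_i)-2^{-k}>\sup_{s\in\Gamma(G)_i}p_i(s,\mu_i).
\end{equation}
Let $k$ be large enough for all these players, and define $Y^k$ by
\[
Y^k_i:=\Gamma(G)_i\cup\{(a,t_i,k)\mid a\in Z_i\},
\]
where the second set is empty if $Z_i$ is. By (\ref{eq:fix}) we have $\pi Y^k=G$, and Claim~\ref{cl:sim} gives $\pi^{-1}G\Rightarrow^*Y^k$.

The beliefs of player $i$ in $Y^k$ form the set $\B_i(G)$. Each strategy in $\Gamma(G)_i$ is a best response in $\widehat H$ to one of them. By (\ref{eq:wit}) each $(a,t_i,k)$ in $Y^k_i$ is a best response in $Y^k$ to $\mu_i$. So by Note~\ref{note:irr} $Y^k$ is an outcome of $\Rightarrow$. If $Z=\emptyset$, it equals $R$. If $Z$ is a trap, different values of $k$ give different outcomes.
\end{proof}

This brings us to the main result. Since \textbf{B} implies \textbf{D}, it includes Theorem 5.6 of \cite{Apt05}.

\begin{theorem}[Order Independence]\label{thm:main}
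Consider a game $H$ with a belief structure that satisfies property \textbf{A}. The following are equivalent.
\begin{enumerate}
\item $H$ satisfies property \textbf{D}.
\item In $H$, and in every other padding of $H$, all maximal sequences of the $\leadsto$, $\to$ and $\Rightarrow$ reductions have the outcome $R$.
\item The relation $\to$ is order independent in every padding of $H$.
\item The relation $\Rightarrow$ is order independent in every padding of $H$.
\item The relation $\Rightarrow$ has only finitely many outcomes in $\widehat H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). For $\to$ and $\Rightarrow$ statement (ii) follows from the Outcomes Theorem~\ref{thm:out}(i). By (\ref{eq:gamma}) the restrictions $X$ of a padding with $X\subseteq\Gamma'(X)$ are exactly the restrictions $X$ of $H$ with $X\subseteq\Gamma(X)$. So the outcome of $\leadsto$ in the padding is $R$ as well.

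Clearly (ii) implies (iii), which implies (iv) by Note~\ref{note:irr}, which implies (v). Finally, (v) implies (i) by the Outcomes Theorem~\ref{thm:out}(ii).
\end{proof}

\begin{corollary}
Among the games satisfying \textbf{A}, property \textbf{D} is inherited by paddings. It is implied by every property that is inherited by paddings and guarantees order independence of $\to$ or of $\Rightarrow$.
\end{corollary}
\begin{proof}
Statement (iii) of the theorem is inherited by paddings, and any property of the described kind implies (iii) or (iv).
\end{proof}

As a first application, it is enough that best responses become available to the players one after another.

\begin{corollary}\label{cor:seq}
Assume property \textbf{A} and let $Z^i:=(\emptyset,\dots,\emptyset,T_i,\dots,T_n)$. Suppose that for all $i$ each belief in $\B_i(R[Z^i])$ has a best response in $H$. Then \textbf{D} holds.
\end{corollary}
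\begin{proof}
Given $Z\ne\emptyset$, take the least $i$ with $Z_i\ne\emptyset$. Then $R[Z]\subseteq R[Z^i]$, so $i$ has no gap in $R[Z]$.
\end{proof}

\begin{example}\label{exa:her}
Let player 1 have the strategies $L$ and $M$, with constant payoffs $0$ and $1$. Player 2 chooses $k\in\N$ and receives $k$ against $L$ and $-k$ against $M$. Beliefs are pure. Here $R[Z^2]=(\{M\},\N)$, so Corollary~\ref{cor:seq} applies.

The strategy $1$ is removable in $H$. However, $H\to(\{L,M\},\{0,1\})$, and in this restriction $1$ is a best response to $L$. So \textbf{D} does not imply that removable strategies stay removable, as \cite{Apt11} and \cite{LQQ20} require. Nor does it imply that $\to$ and $\leadsto$ generate the same sequences, which is how the result of \cite{Apt05} is proved. A similar game for strict dominance is \cite[Example 1]{Cre26}. \HB
\end{example}

\section{Beliefs as probability measures}

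Suppose that each $T_{-i}$ carries a $\sigma$-algebra containing the singletons, and that each $p_i$ is bounded and is measurable in $s_{-i}$. In the \term{full} belief structure $\B_i(G)$ consists of the probability measures on $T_{-i}$ that give probability $1$ to a measurable subset of $G_{-i}$. The \term{discrete} belief structure retains only the countably supported ones. Expected payoffs are integrals. Both structures satisfy \textbf{A}.

\begin{theorem}\label{thm:prob}
In this setting property \textbf{D} holds, and so the three relations have the single outcome $R$, in each of the following cases.
\begin{enumerate}
\item The belief structure is the full one, and each $p_i$ takes at most three values.
\item The belief structure is the discrete one, and each finitely supported belief has a best response in $H$.
\item The strategy sets and payoff functions are semi-algebraic, the belief structure is the full one for the Borel $\sigma$-algebras, and each finitely supported belief has a best response in $H$.
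\end{enumerate}
\end{theorem}
\begin{proof}
We show that no $\mu\in\B_i(G)$ is a witness, for any $G$ and $i$. Fix a measurable $E\subseteq G_{-i}$ with $\mu(E)=1$.

\medskip\noindent
(i) After a positive affine transformation the values of $p_i$ lie in $\{0,c,1\}$, where $0<c<1$. A strategy that earns $1$ against some point of $E$ is a best response to that point, so it lies in $\Gamma(G)_i$. Also $\Gamma(G)_i\ne\emptyset$, as each point of $E$ has a best response.

Suppose that $p_i(t,\mu)>\sup_{s\in\Gamma(G)_i}p_i(s,\mu)$. Then $t\notin\Gamma(G)_i$ and $p_i(t,\mu)>0$. So on $E$ the strategy $t$ earns $c$ on a set $A$ with $\mu(A)>0$, and $0$ elsewhere. Let $\nu:=\mu(\cdot\mid A)$, a belief in $\B_i(G)$. Since $t\notin\Gamma(G)_i$, some $s$ has $p_i(s,\nu)>p_i(t,\nu)=c$. This $s$ earns $1$ somewhere on $A$, so $s\in\Gamma(G)_i$. But
\[
p_i(s,\mu)\ge\mu(A)\,p_i(s,\nu)>\mu(A)\,c=p_i(t,\mu),
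\]
which is a contradiction.

\medskip\noindent
(ii) and (iii). It suffices to find, for each $\varepsilon>0$, a belief $\nu$ supported by a finite subset of $E$ with
\begin{equation}\label{eq:app}
|p_i(t,\mu)-p_i(t,\nu)|\le\varepsilon\quad\text{for all }t\in T_i.
\end{equation}
Indeed, a best response $s$ to $\nu$ then lies in $\Gamma(G)_i$, and $p_i(s,\mu)\ge p_i(t,\mu)-2\varepsilon$ for all $t$.

Let $|p_i|\le K$. In case (ii) condition $\mu$ on a finite set $F\subseteq E$ with $\mu(F)$ close to $1$. The left-hand side of (\ref{eq:app}) is then at most $2K(1-\mu(F))$.

In case (iii) consider the sets $C_{t,r}:=\{s_{-i}\mid p_i(t,s_{-i})>r\}$. They form a semi-algebraic family, which therefore has finite VC dimension \cite[Chapter 5]{vdD98}. By the theorem of \cite{VC71}, the empirical measures of an independent sample from $\mu$ almost surely converge to $\mu$ uniformly on such a family. (Its measurability proviso holds because the family has a Borel parametrization, see \cite[Chapters 5 and 6]{Dud99}.) Almost surely the sample lies in $E$. Since
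\[
|p_i(t,\mu)-p_i(t,\nu)|\le\int_{-K}^{K}|\mu(C_{t,r})-\nu(C_{t,r})|\,dr,
\]
some empirical measure $\nu$ is as required.
\end{proof}

If $p_i$ takes finitely many values, then so does $p_i(\cdot,\nu)$ for each finitely supported $\nu$. So the assumption about best responses in (ii) and (iii) is then automatic. For instance, (iii) covers the Colonel Blotto games with finitely many battlefields, divisible budgets and split ties.

Property \textbf{B} can fail in each of the three cases. Let each of two players earn $1$ for naming a strictly larger number than the opponent, and $0$ otherwise. If the numbers range over $\N$, no belief with infinite support has a best response. If they range over $[0,1)$, the uniform belief has none.

The next example shows that the bound in (i) is sharp, and that in (iii) Borel payoffs would not suffice.

\begin{example}
Player 2 chooses a point of $[0,1]$ and always earns $0$. Let $\lambda$ be the Lebesgue measure. Let $A$ range over the finite unions of closed subintervals of $[0,1]$ with rational endpoints such that $\lambda(A)<1/2$. For each $A$ player 1 has two strategies:
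\begin{itemize}
\item $f_A$, which earns $1$ on $A$ and $0$ elsewhere,
\item $g_A$, which earns $2$ on $A$ and $-2$ elsewhere.
\end{itemize}
We take the full belief structure for the Borel sets.

No $f_A$ is a best response to any belief $\mu$. If $\mu(A)=1$, then $g_A$ is better. Otherwise some closed rational interval $I$ of length below $1/2-\lambda(A)$ has $\mu(I\setminus A)>0$, and $f_{A\cup I}$ is better.

So for each $A$ one $\to$ reduction removes all $f_{A'}$ with $A'\ne A$. From then on $f_A$ is a best response in the current game to $\lambda$, against which every $g_{A'}$ has a negative payoff. Hence neither $f_A$ nor any strategy of player 2 is ever removed. So $\to$ has infinitely many outcomes, although $p_1$ takes only four values. \HB
\end{example}

\section{Beliefs as pure strategies of the opponent}

We now consider two-player games with the pure belief structure. Here property \textbf{D} is particularly easy to test. Let $\langle Z\rangle:=\bigcup_{k\ge0}\Gamma^k(Z)$ consist of the strategies reached from $Z$ by finite chains of best responses.

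\begin{theorem}\label{thm:two}
In a two-player game with pure beliefs $R[Z]=R\cup\langle Z\rangle$ for all $Z$. If the game has a trap, then it has one with at most one strategy per player.
\end{theorem}
\begin{proof}
The inclusion $R\cup\langle Z\rangle\subseteq R[Z]$ follows from (\ref{eq:fix}) and monotonicity. Let $X:=R[Z]\setminus\langle Z\rangle$. Each strategy of $X$ is a best response to a strategy of $R[Z]$, and the latter cannot lie in $\langle Z\rangle$. So $X\subseteq\Gamma(X)$, and hence $X\subseteq R$.

Let $Z$ be a trap, with a witness $\mu_i\in R[Z]_{3-i}$ for each $i$ such that $Z_i\ne\emptyset$. If $Y\subseteq R[Z]$, then $R[Y]\subseteq R[Z]$ by the Reachability Lemma~\ref{lem:reach}. So $\mu_i$ remains a witness in $R[Y]$ provided it belongs to $R[Y]_{3-i}$.

If $Z_1$ and $Z_2$ are both non-empty, it follows that $(\{\mu_2\},\{\mu_1\})$ is a trap. If, say, $Z_2=\emptyset$, then by the first part $\mu_1$ belongs to $R[(\{a\},\emptyset)]_2$ for some $a\in Z_1$, and $(\{a\},\emptyset)$ is a trap.
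\end{proof}

To compare \textbf{D} with order independence of a single game we use descriptive set theory, see \cite{Kec95}. The games with $T_1=T_2=\N$ form the Polish space $\mathcal{G}:=\mathbb{R}^{\N\times\N}\times\mathbb{R}^{\N\times\N}$. Recall that the $\mathbf{\Sigma}^1_2$ sets are the projections of coanalytic sets and the $\mathbf{\Pi}^1_2$ sets are their complements. A $\mathbf{\Pi}^1_2$ set is \term{complete} if every $\mathbf{\Pi}^1_2$ subset of $\N^{\N}$ is its preimage under a continuous map. Such a set is not $\mathbf{\Sigma}^1_2$, and so it lies outside the $\sigma$-algebra generated by the analytic sets.

\begin{theorem}\label{thm:hard}
Consider the games in $\mathcal{G}$ with pure beliefs.
\begin{enumerate}
\item The games satisfying \textbf{D} form a set in the $\sigma$-algebra generated by the analytic sets.
\item Each of the following properties defines a complete $\mathbf{\Pi}^1_2$ set: $\to$ is order independent; $\Rightarrow$ is order independent; all maximal sequences of the three relations have the same outcome.
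\end{enumerate}
\end{theorem}

\begin{proof}
\setcounter{claim}{0}
(i) A given strategy lies in $R$ iff it lies in some $X$ with $X\subseteq\Gamma(X)$. This is an analytic condition on the game. By Theorem~\ref{thm:two}, property \textbf{D} is built from such conditions and from inequalities involving payoffs by Boolean operations and quantifiers over countable sets.

\medskip\noindent
(ii) A sequence of reductions of a countable game has countable length. It can be coded by a well-ordering of a subset of $\N$ whose elements are labelled by restrictions. Being a well-ordering is coanalytic, and the other requirements on a code of a maximal sequence are Borel. Each of the three properties fails iff there exist two appropriate codes with different outcomes. So each of them is $\mathbf{\Pi}^1_2$.

For the lower bound let $W$ be the set of finite binary strings, with empty string $e$. Let $M$ be the set of pairs $(u,v)$, called \term{nodes}, where $u\in W$ and $v$ is a string of natural numbers of the same length. The parent $m^-$ of a non-root node $m$ results from dropping the last entry of both strings. A \term{tree} is a set $\Tr\subseteq M$ closed under taking parents. For $x\in\{0,1\}^{\N}$ put
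\[
\Tr_x:=\{(u,v)\in\Tr\mid u\text{ is an initial segment of }x\}.
\]
Each $\mathbf{\Pi}^1_2$ subset of $\N^{\N}$ has the form $\{a\mid\forall x\in\{0,1\}^{\N}\ \exists y\in\N^{\N}\ (a,x,y)\in C\}$ with $C$ closed. Writing $C$ as the set of branches of a tree, we see that it reduces continuously to the set of trees $\Tr$ such that
\begin{equation}\label{eq:tree}
\Tr_x\text{ has an infinite branch for every }x.
\end{equation}
So it suffices to assign to each $\Tr$, continuously, a game that has all three properties if (\ref{eq:tree}) holds and none of them otherwise.

The game imposes constraints of the form `remove $s$ before one event or after another'. Constraints of this form also underlie the polygraphs of \cite{Pap79}.

Let $V$ be the disjoint union of $W$, $M$ and $\{z\}$. The strategies of player 1 are $*$ and the pairs $(w,k)$ with $w\in V$ and $k\le\omega$. Write $\overline w:=(w,\omega)$ and $F_w:=\{(w,k)\mid k<\omega\}$. The strategies of player 2 are $*$ and the following \term{locks}. Each lock is described by a triple $(h,F,s)$ of its \term{holder}, \term{fuse} and \term{target}.
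\begin{description}
\item[L1] $((w,j),\ \emptyset,\ (w,k))$ for $w\in V$ and $j<k\le\omega$.
\item[L2] $(\overline u,\ F_{u(1-b)},\ \overline{ub})$ for $u\in W$ and $b\in\{0,1\}$.
\item[L3] One lock for each non-root node $m=(u,v)$. It is $(\overline u,F_{m^-},\overline m)$ if $m\in\Tr$, and $(\overline u,F_{m^-},*)$ otherwise.
\item[L4] $(\overline m,\ \emptyset,\ (z,0))$ for $m\in M$.
\item[L5] $(\overline e,\ F_z,\ \overline e)$.
\end{description}
For both players $*$ always earns $0$. For a lock $\ell=(h,F,s)$ put
\[
p_2(h,\ell):=0,\qquad p_1(s,\ell):=0,\qquad p_1((w,k),\ell):=2-2^{-k}\ \text{ for }(w,k)\in F.
\]
All other payoffs equal $-1$. The strategy sets can be enumerated independently of $\Tr$, and each payoff depends on the membership of at most one node in $\Tr$. So this game $H$ depends continuously on $\Tr$.

Put $G^*:=(\{*\},\{*\})$ and note that $G^*\subseteq R$. Call a lock \term{armed} in $G$ if it belongs to $G_2$ and its fuse is disjoint from $G_1$.

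\begin{claim}\label{cl:rules}
Suppose $H\to^*G$. Then $G^*\subseteq G$ and the following hold.
\begin{description}
\item[(a)] If the holder of a lock is in $G$, then so is the lock. If a lock with an empty fuse is in $G$, then so is its target.
\item[(b)] A lock in $G$ can be removed by $\to$ iff its holder is not in $G$. A strategy $s\ne*$ in $G_1$ can be removed by $\to$ iff it is not the target of an armed lock.
\item[(c)] Let $(h,F_w,s)$ be a lock with $h\in G_1$. If a reduction $G\to G'$ removes $s$, then $\overline w\in G'_1$.
\end{description}
\end{claim}
\noindent\emph{Proof.}
By the Reachability Lemma~\ref{lem:reach}(i) we have $R\subseteq G$ and $\Gamma(G)\subseteq G$. This gives $G^*\subseteq G$ and (a).

By (a) and L1, if $(w,j)\in G_1$, then $(w,k)\in G_1$ whenever $j<k\le\omega$. So a lock whose fuse meets $G_1$ has no best response in $G$. The best responses in $G$ to an armed lock are $*$ and, if present, its target. Player 1's only best response to $*$ is $*$. The best responses to a strategy $h$ of player 1 are $*$ and the locks with holder $h$. This proves (b).

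In (c) the lock is in $G$ by (a), and it is not armed by (b). So some $(w,k)$ with $k<\omega$ is in $G$. By (a) the lock $((w,k),\emptyset,\overline w)$ and its target are in $G$. This lock is armed, so $\overline w$ is not removed. \HB

\begin{claim}\label{cl:shape}
If $G\ne G^*$ is an outcome of $\to$, then $\overline e\in G_1$ and $(z,0)\notin G_1$.
\end{claim}
\noindent\emph{Proof.}
By (b) each lock in $G$ has its holder in $G$, so $G_1\ne\{*\}$. Also by (b), each $s\in G_1\setminus\{*\}$ is the target of an armed lock.

Let $r(u)$ be the length of $u\in W$, let $r(m):=\omega$ for $m\in M$, and let $r(z):=\omega+1$. Give $(w,k)$ the rank $(r(w),k)$, and order the ranks lexicographically. In L1--L4 each target other than $*$ has a larger rank than the holder. So an element of $G_1\setminus\{*\}$ of least rank is the target of L5, and L5 is armed. \HB

\begin{claim}\label{cl:sound}
If $\to$ has an outcome $G\ne G^*$, then (\ref{eq:tree}) fails.
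\end{claim}
\noindent\emph{Proof.}
Fix a sequence leading to $G$. Let $\tau(w)$ be the stage at which $\overline w$ is removed, and $\infty$ if $\overline w\in G_1$. By Claim~\ref{cl:shape} we have $\tau(e)=\infty$. By the same claim, (a) and L4, $\tau(m)$ is an ordinal for every node $m$.

Suppose $\tau(u)=\infty$. If both $\overline{u0}$ and $\overline{u1}$ were removed, then (c) and L2 would give $\tau(u0)<\tau(u1)<\tau(u0)$. So there is $x\in\{0,1\}^{\N}$ with $\tau(u)=\infty$ for all its initial segments $u$. By (c) and L3 we have $\tau(m)<\tau(m^-)$ for all non-root $m\in\Tr_x$. Hence $\Tr_x$ has no infinite branch. \HB

\begin{claim}\label{cl:complete}
$G^*$ is an outcome of $\Rightarrow$. If (\ref{eq:tree}) fails, then $\Rightarrow$ has another outcome.
\end{claim}
\noindent\emph{Proof.}
To \emph{clear} $w\in V$ means to do the following for $k=0,1,\dots,\omega$ in turn: remove $(w,k)$, and then remove, one at a time, the locks with holder $(w,k)$. The locks L1 never obstruct this. No other lock with a target of the form $(w,k)$ has the fuse $F_w$, so none becomes armed in the process. Hence, by (b), if none of these other locks is armed at the start, then clearing $w$ is a sequence of $\to$ reductions. They remove single strategies, so they are $\Rightarrow$ reductions.

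In $H$ the lock L5 is not armed, so we can clear $e$. By Claim~\ref{cl:shape} and Note~\ref{note:irr} any maximal continuation ends in $G^*$.

Suppose now that $\Tr_x$ has no infinite branch. Starting in $H$, we clear the following elements in the listed order.
\begin{itemize}
\item The strings $ub$ that are not initial segments of $x$, shorter ones first. If $u$ is not an initial segment of $x$, the lock L2 with target $\overline{ub}$ is already gone. Otherwise $u(1-b)$ is an initial segment of $x$, so the fuse of this lock is intact.
\item The nodes $m=(u,v)$ outside $\Tr_x$. Either no lock L3 has the target $\overline m$, or $u$ has been cleared and that lock is gone.
\item The nodes of $\Tr_x$, in a well-ordering in which each node precedes its parent. It exists because $\Tr_x$ is well-founded. When a non-root node $m$ is cleared, the fuse $F_{m^-}$ is intact.
\item The element $z$. All locks L4 are gone by now.
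\end{itemize}
At this point $\overline e$ is present and L5 is armed. By (b) neither of them is removed later. So any maximal continuation has an outcome other than $G^*$. \HB

\medskip
If (\ref{eq:tree}) holds, then by Claim~\ref{cl:sound} and Note~\ref{note:irr} the only outcome of $\to$ and of $\Rightarrow$ is $G^*$. Each outcome includes $R$, so $R=G^*$ and all three properties hold. If (\ref{eq:tree}) fails, then all three fail by Claim~\ref{cl:complete} and Note~\ref{note:irr}.
\end{proof}

\section{Concluding remarks}

We examined what remains of order independence when some beliefs have no best response. Under property \textbf{A} the answer depends on the traps. A game without traps has a single outcome for all three relations, whatever padding is applied to it. In a game with traps the Outcomes Theorem~\ref{thm:out} confines the outcomes other than $R$ to the restrictions $R[Z]$ with $Z$ a trap, and each of these is the image of an outcome in the canonical padding.

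Our necessity result concerns a game together with its paddings. A single game can have a trap and still be order independent, as follows by comparing the two parts of Theorem~\ref{thm:hard}. For instance, the better responses needed on the way to the trap may be removed too early. The canonical padding eliminates this timing problem, because each strategy then carries its own supply of better responses.

Without paddings the timing problem is as hard as the definition of order independence allows. So an exact criterion for single games cannot be $\mathbf{\Sigma}^1_2$, even for countable two-player games with pure beliefs.

\end{document}
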